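\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\sk}{\operatorname{skew}}

\begin{document}

\title{Stable Frequency Marching\\with Application to the Sample Complexity of Cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a three-dimensional volume from noisy tomographic projections taken at unknown orientations, as in cryo-electron microscopy (cryo-EM). At a fixed resolution and high noise, the number of images needed is known to grow like the cube of the noise variance. We determine how it depends on the resolution. For a Gaussian random volume with bandlimit $L$ and a sufficiently large multiple of $L$ radial shells, a constant times $\delta^{-2}\SNR^{-3}$ images are necessary and sufficient for relative error $\delta$ in the high noise regime. Here $\SNR$ is the signal-to-noise ratio per pixel, and the constants do not depend on $L$. The bound is attained in polynomial time, with one pass over the data. The algorithm uses the second moment to reduce the problem to one orthogonal matrix per frequency, and finds these matrices from the third moment by frequency marching. Each marching step squares a polynomial on the unit quaternions. We show that this step contracts the errors made at lower frequencies, and that the contraction survives tomographic projection.
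\end{abstract}

\section{Introduction}

Single particle cryo-EM asks for a three-dimensional volume, given many noisy projections of it in unknown directions. In the Fourier domain, each projection is a central slice. As in~\cite{bbk}, we describe the Fourier transform of the volume by its restrictions $V=(v_1,\dots,v_R)$ to $R$ concentric shells, each a combination of spherical harmonics of degree at most $L$. Adding real and imaginary parts makes the shells real-valued without loss of information. The data are
\begin{equation}\label{eq:model}
\xi_j=\Pi g_jV+\varepsilon_j,\qquad j=1,\dots,M.
\end{equation}
The rotations $g_j\in\SO$ are independent, uniform and unknown. The operator $\Pi$ restricts every shell to its equator, so an image is a $(2L+1)\times R$ matrix of real Fourier coefficients, which we call pixels. The noise has independent $\mathcal N(0,\sigma^2)$ entries. The volume can be found only up to a rotation and a reflection.

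Bendory, Boumal, Ma, Zhao and Singer~\cite{bbmzs} studied a one-dimensional version without projection, known as multireference alignment (MRA). They estimate Fourier magnitudes from the power spectrum and Fourier phases from the bispectrum, without ever estimating the shifts. They close by asking whether invariant features can also reconstruct the volume in cryo-EM, as Kam had proposed~\cite{kam}.

Later work falls into two groups, summarized in Table~\ref{tab:compare}. The first asks which moments determine the signal. In fixed dimension this governs the dependence on $\sigma$, which is $\sigma^6$ for generic MRA~\cite{bnr,perry,bbk}. Three moments determine a generic function on three or more shells when there is no projection~\cite{bekk}. For cryo-EM they determine a generic volume locally~\cite{flswx}, and Balanov et al.~\cite{balanov} recently gave an algorithm that recovers the volume from the first three population moments.

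The second group tracks the dependence on the dimension, which is large in practice. One-dimensional MRA is treated in~\cite{rbo,dfz}; in particular, Dou, Fan and Zhou~\cite{dfz} obtain minimax rates. For $\SO$ without projection, Liu and Moitra~\cite{lm} give an algorithm for smoothed signals whose time and sample size are quasi-polynomial in $L$. They single out statistically and computationally efficient recovery from projections as a major goal. We are not aware of earlier matching upper and lower bounds in $L$ for~\eqref{eq:model}.

\begin{table*}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Group & Projection & Guarantee\\ \hline
\cite{bbmzs,perry} & cyclic & no & $M$ of order $\sigma^6$ at fixed dimension\\ \hline
\cite{dfz} & $\mathrm{SO}(2)$ & no & minimax rate in $\sigma$ and in the dimension\\ \hline
\cite{lm} & $\SO$ & no & time and samples quasi-polynomial in $L$ (smoothed signals)\\ \hline
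\cite{flswx,balanov} & $\SO$ & yes & identification and recovery from three moments\\ \hline
This paper & $\SO$ & yes & $M\asymp\delta^{-2}\SNR^{-3}$ uniformly in $L$, in polynomial time (random volumes)\\ \hline
\end{tabular}
\caption{Guarantees for recovery from invariant features at high noise.}\label{tab:compare}
\end{table*}

We prove such bounds for random volumes. At high noise, the sample complexity is of order $\delta^{-2}\SNR^{-3}$ \emph{at every resolution}, and a polynomial-time algorithm attains it (Theorem~\ref{thm:main}). In this model, cryo-EM therefore has no gap between what is statistically possible and what is computationally feasible.

The algorithm is a form of frequency marching, which estimates high frequencies from lower ones~\cite{bbmzs,kakarala,barnett}. Its usual weakness is that errors propagate. This is why it is judged unreliable in~\cite{bbmzs}, and it is the source of the quasi-polynomial bound in~\cite{lm}. Like~\cite{lm}, we enlarge the band by a constant factor at each step. We choose the weights so that a step amounts to squaring a homogeneous polynomial in four variables. Apart from a global rotation, the inherited error is then multiplied by about $1/\sqrt2$.

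Projection is a second obstacle. The third moment of the images has $O(R^3L^2)$ free entries, whereas the bispectrum of the volume has on the order of $R^3L^3$, so the latter cannot be read off linearly. We separate the degrees approximately, using their radial profiles, which the second moment reveals. Each image then looks like a rotated volume plus its mirror image plus cross-talk. We show that the last two terms are negligible in the marching step.

Section~\ref{sec:features} states the main result and treats the second moment. Section~\ref{sec:fm} presents the marching algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes. The supporting proofs are in the appendix.

We write $d_\ell=2\ell+1$, and $D^\ell$ for the real orthogonal representation on harmonics of degree $\ell$. Spheres, circles and $\SO$ carry their uniform probability measures. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\F$ is the Frobenius norm, and $\sk Y=(Y-Y^\top)/2$. Volumes and images carry the Euclidean norm. We denote by $\polar(Y)$ an orthogonal matrix $X$ maximizing $\Tr(X^\top Y)$; it is the matrix analogue of a phase. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on the parameters $\alpha,\kappa$ introduced below. We fix $\eta=1/100$.

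\section{Cryo-EM via Invariant Features}\label{sec:features}

Let $A_\ell\in\mathbb R^{d_\ell\times R}$ hold the coefficients of degree $\ell$ of all shells, in an orthonormal basis. We assume that all these coefficients are independent, with
\begin{equation}\label{eq:prior}
A_\ell[m,s]\sim\mathcal N(0,\lambda_\ell),\qquad\lambda_\ell=d_\ell^{-\alpha},\quad 0<\alpha<1 .
\end{equation}
Both $\alpha$ and $\sigma$ are known. The mean energy of a clean image and the signal-to-noise ratio per pixel are
\[
\En=R\sum_{\ell\le L}d_\ell\lambda_\ell,\qquad \SNR=\frac{\En}{(2L+1)R\,\sigma^2}.
\]
As in~\cite{dfz}, high noise means that the noise variance is at least the energy of one observation: $\sigma^2\ge\En$. The relative error of an estimate $\hat V$ is $\min_{h\in\mathrm O(3)}\|h\hat V-V\|/\|V\|$.

\begin{thm}\label{thm:main}
For every $\alpha\in(0,1)$ there is $\kappa_0$ such that, for every integer $\kappa\ge\kappa_0$, there are $c,C>0$ with the following property. Let $L\ge C$, $R=\kappa L$, $\sigma^2\ge\En$ and $L^{-c}\le\delta\le c$.
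\begin{enumerate}
\item[(a)] If $M\ge C\delta^{-2}\SNR^{-3}$, then Algorithm~\ref{alg:outline} has relative error at most $\delta$ with probability at least $0.9$. It reads each image once and uses $M\,\mathrm{poly}(L)$ operations.
\item[(b)] If $M\le c\,\delta^{-2}\SNR^{-3}$, then every estimator has relative error larger than $\delta$ with probability at least $0.9$.
\end{enumerate}
Probabilities are over the volume, the rotations and the noise.
\end{thm}

The resolution cancels for a simple reason. The second moment leaves about $L^3$ parameters undetermined, and one image carries about $L^3\,\SNR^3$ nats of information on them.

Put $\mu^2=1/(M\,\SNR^3)$. For part (a) we may assume $\mu\le1$. Since $\En\asymp L^{3-\alpha}$ and $\sigma^2\ge\En$,
\begin{equation}\label{eq:mu}
\sigma^6/M\asymp\mu^2L^{3-3\alpha},\qquad\sigma^4/M\le C\mu^2L^{-2\alpha}.
\end{equation}

We first record how slicing acts on a single degree. Let $\Pi_\ell$ be the restriction of $\Pi$ to harmonics of degree $\ell$, let $\Pi_\ell^+$ be its pseudo-inverse, and let $g_\pi$ be the half-turn about the polar axis. The proof is in Appendix~\ref{app:slice}.

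\begin{lem}\label{lem:slice}
The matrix $\Pi_\ell^+\Pi_\ell=\frac12\big(I+(-1)^\ell D^\ell(g_\pi)\big)$ is a projection of rank $\ell+1$. Moreover, $\|\Pi_\ell^+\|\le C$, $\|\Pi_\ell\|_\F^2=d_\ell$,
\[
\Tr\big[(\Pi_\ell^\top\Pi_\ell)^{3/2}\big]\le Cd_\ell,\qquad\Big\|\sum_{\ell\le L}\lambda_\ell\Pi_\ell\Pi_\ell^\top\Big\|\le CL^{1-\alpha}.
\]
\end{lem}

Kam observed that the second moment determines the Gram matrices $G_\ell=A_\ell^\top A_\ell$~\cite{kam}. Indeed, the correlation of the rings $s$ and $s'$ of a clean image at angular lag $\psi$ is $\sum_\ell G_\ell[s,s']P_\ell(\cos\psi)$, where $P_\ell$ is the Legendre polynomial. Let $\Omega_\ell$ be circular convolution with $\frac\pi2d_\ell P_\ell(\cos\psi)|\sin\psi|$, acting on rings. By orthogonality, the average of
\[
\langle\xi_s,\Omega_\ell\xi_{s'}\rangle-\sigma^21_{s=s'}\Tr\Omega_\ell
\]
over a batch of images $\xi$ is an unbiased estimator $\hat G_\ell[s,s']$ of $G_\ell[s,s']$.

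For a set $J$ of shells, write $V_J$, $\xi_J$ and $A_{\ell,J}$ for the corresponding columns. Reserve a reference set $J_0$ of $\lfloor R/2\rfloor$ shells. Using $\lfloor M/8\rfloor$ images, compute the top $d_\ell$ eigenpairs $(\theta_i,u_i)$ of $\hat G_\ell[J_0,J_0]$. Let $Q_\ell$ have columns $u_i/\sqrt{\max(\theta_i,|J_0|\lambda_\ell/2)}$. For any set $J$, a further batch gives
\begin{equation}\label{eq:factor}
F_{\ell,J}=Q_\ell^\top\hat G_\ell[J_0,J]=S_\ell A_{\ell,J}+\Xi_\ell ,
\end{equation}
where $S_\ell=Q_\ell^\top A_{\ell,J_0}^\top$ and $\Xi_\ell$ is the estimation error. Put $O_\ell=\polar(S_\ell)$.

Let $W_{\ell,J}=A_{\ell,J}A_{\ell,J}^\top/(|J|\lambda_\ell)$. We call $J$ \emph{regular} up to degree $K$ if
\[
\max_{\ell\le K}\|W_{\ell,J}-I\|\le\eta\quad\text{and}\quad\int\|\Pi gV_J\|^4dg\le4\En^2 .
\]
The next lemma is proved in Appendix~\ref{app:kam}.

\begin{lem}\label{lem:kam}
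Fix a volume for which $J_0$ is regular up to degree $L$ and $J$ is regular up to some degree. Then $\|S_\ell\|\le2$ and
\[
\E\|S_\ell-O_\ell\|_\F^2\le C\mu^2d_\ell(d_\ell/L)^{2\alpha}.
\]
Suppose that~\eqref{eq:factor} uses $m$ images. Given the $Q_\ell$, the errors $\Xi_\ell$ are centered, and for all matrices $\Theta_\ell$,
\begin{equation}\label{eq:white}
\E\Big(\sum_\ell\langle\Theta_\ell,\Xi_\ell\rangle\Big)^2\le\sum_\ell\nu_\ell\|\Theta_\ell\|_\F^2,
\end{equation}
where $\nu_\ell=C\lambda_\ell\,\mu^2(M/m)(d_\ell/L)^{1+2\alpha}$.
\end{lem}

Thus $F_{\ell,J}\approx O_\ell A_{\ell,J}$, and it remains to find orthogonal matrices $X_\ell\approx O_\ell^\top$. This is the orthogonal matrix retrieval problem~\cite{kam,bzs}, the counterpart of recovering the Fourier phases in MRA. Algorithm~\ref{alg:outline} outlines the whole procedure. Its stages and their bands $K_t$ are defined in the next section.

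\begin{algorithm}
\textbf{Input:} images $\xi_1,\dots,\xi_M$; parameters $\sigma$ and $\alpha$.\\
All batches are disjoint. Steps 1, 2 and 4 use $\lfloor M/8\rfloor$ images each.
\begin{enumerate}
\item Compute $Q_0,\dots,Q_L$.
\item Let $\bar\xi\in\mathbb R^{J_0}$ be the batch average of the ring means. Set $X^{(0)}_0=\polar(Q_0^\top\bar\xi)$ and $X^{(0)}_1=I$.
\item For $t=0,\dots,T-1$, compute $X^{(t+1)}$ from $X^{(t)}$ by Algorithm~\ref{alg:stage}.
\item Compute $F_\ell$ for all $R$ shells by~\eqref{eq:factor}.
\end{enumerate}
\textbf{Return:} $\hat A_\ell=X^{(t)}_\ell F_\ell$, for the first $t$ with $K_t\ge\ell$.
\caption{Reconstruction from invariant features}\label{alg:outline}
\end{algorithm}

\section{Frequency Marching Algorithm}\label{sec:fm}

\subsection{Marching by squaring}

At stage $t$, let $n=2^t$ and define
\[
K_t=\min\{n,\lfloor a\sqrt n\rfloor,L\},\qquad b_{t,\ell}=\frac{4^{-n}}{n+\ell+1}\binom{2n}{n-\ell},
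\]
where $a\ge10$ is an absolute constant fixed below. Let $T$ be the first stage with $K_T=L$. The weights come from the expansion
\begin{equation}\label{eq:kernel}
\cos^{2n}(\omega/2)=\sum_{\ell\le n}d_\ell b_{t,\ell}\Tr D^\ell(x),
\end{equation}
where $\omega$ is the angle of the rotation $x$. In particular, $\sum_{\ell\le n} d_\ell^2b_{t,\ell}=1$.

For a sequence $U=(U_\ell)_{\ell\le K_t}$ of $d_\ell\times d_\ell$ matrices, set
\begin{align*}
f_U(x)&=\sum_{\ell\le K_t}d_\ell b_{t,\ell}\Tr\big(U_\ell^\top D^\ell(x)\big),\\
\|U\|_t^2&=\sum_{\ell\le K_t}d_\ell b_{t,\ell}\|U_\ell\|_\F^2 .
\end{align*}
Products and transposes of sequences are taken degree by degree, and $U^\circ_\ell=(-1)^\ell U_\ell$. Multiplying functions produces a sequence on the next band:
\begin{equation}\label{eq:star}
(U\star U')_\ell=\frac1{b_{t+1,\ell}}\int f_Uf_{U'}D^\ell\,dx,\qquad\ell\le K_{t+1}.
\end{equation}
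This can be computed in polynomial time, by exact quadrature. The following bounds are proved in Appendix~\ref{app:basic}.

\begin{lem}\label{lem:basic}
Let $K=K_t$. Then $b_{t,\ell}\asymp K^{-3}$ for $\ell\le K$, and
\begin{gather*}
\|f_U\|_\infty\le\|U\|_t,\qquad\|f_U\|_2^2\le CK^{-3}\|U\|_t^2,\\
\|U\star U'\|_{t+1}\le CK^{3/2}\|f_Uf_{U'}\|_2\le C\|f_U\|_\infty\|U'\|_t,\\
\|(U\star U')_\ell\|\le C\|U\|_t\|U'\|_t,\qquad\|f_{I^\circ}\|_\infty\le C/K .
\end{gather*}
\end{lem}

The error of an estimate $X$ is the orthogonal sequence $U=XO$, which equals $I$ when $X$ is exact. We measure it by
\[
e(U)=\max\big\{\|\sk U\|_t,\ \tfrac13\|U-I\|_t\big\}.
\]
An ideal marching step replaces $U$ by $\polar(U\star U)$. One might expect squaring to double the error. In fact the error shrinks.

\begin{proposition}[Contraction]\label{prop:contract}
There are absolute constants $a$ and $t_*$ such that the following holds for $t_*\le t<T$. We have $(I\star I)_\ell=\gamma_\ell I$ with $1-\eta\le\gamma_\ell\le1$. For every orthogonal sequence $U$ with $e=e(U)$, there is a rotation $h$ of angle at most $Ce/K_t$ such that
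\[
\|U\star U-\gamma D(h)\|_{t+1}\le(2^{-1/2}+2\eta)e+Ce^2 .
\]
\end{proposition}

To see why, view $f_U$ as a form of degree $2n$ in the unit quaternion $(q_0,q_1,q_2,q_3)$. The exact solution is essentially $q_0^{2n}$. Squaring multiplies a small error of degree $j$ in $(q_1,q_2,q_3)$ by at most $2^{1-j/2}$. These are the familiar eigenvalues from the renormalization proof of the central limit theorem~\cite{ks}. Orthogonality of $U$ removes even $j$ to first order, and $j=1$ is a global rotation. Only $j\ge3$ remains. The details are in Appendix~\ref{app:contract}.

\subsection{Lifting the images}

We now need to evaluate the squaring step from projections. Given a set $J$ of $r$ shells, lift an image $\xi$ to the square matrices
\begin{equation}\label{eq:lift}
Z_\ell=\frac2{r\lambda_\ell}\,\Pi_\ell^+\,\xi_J\,F_{\ell,J}^\top .
\end{equation}
Suppose the image has orientation $g$ and $J$ is disjoint from $J_0$. By Lemma~\ref{lem:slice}, the mean of $Z_\ell$ over the noise and the shells in $J$ is
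\begin{equation}\label{eq:meanlift}
\big(D^\ell(g)+(-1)^\ell D^\ell(g_\pi g)\big)S_\ell^\top .
\end{equation}
If $Z$ were exactly $D(g)O^\top$, then $(XZ^\top\star XZ^\top)Z$ would equal $(U\star U)O^\top$ for every $g$. This motivates Algorithm~\ref{alg:stage}, which averages this cubic expression over the images.

Stage $t$ uses sets of $r_t$ shells and batches of $m_t$ images, where
\[
r_t=\lfloor c_0R(K_t/L)^{\alpha/2}\rfloor,\qquad m_t=\lfloor c_0M(K_t/L)^{\alpha/2}\rfloor .
\]
The bands grow geometrically, so we can choose $c_0=c_0(\alpha)$ with $c_0\sum_t(K_t/L)^{\alpha/2}\le1/8$. There are then enough shells and images for every stage to use new ones.

\begin{algorithm}
\textbf{Input:} orthogonal matrices $X=(X_\ell)_{\ell\le K_t}$.
\begin{enumerate}
\item Take three disjoint sets $J_1,J_2,J_3$ of $r_t$ unused shells outside $J_0$. For each $i$, compute the $F_{\ell,J_i}$ from its own batch of $m_t$ images.
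\item For each image of a fourth batch of size $m_t$, form the lifts $Z^{(1)},Z^{(2)},Z^{(3)}$ from $J_1,J_2,J_3$ by~\eqref{eq:lift}.
\item Let $Y_\ell$ be the average over this batch of
\[
\big(XZ^{(1)\top}\star XZ^{(2)\top}\big)_\ell\,Z^{(3)}_\ell .
\]
\end{enumerate}
\textbf{Return:} $\polar(Y_\ell)$ for $\ell\le K_{t+1}$.
\caption{Stage $t$ of frequency marching}\label{alg:stage}
\end{algorithm}

\section{Analysis of Frequency Marching}\label{sec:analysis}

Let $\mathcal R$ be the event that $J_0$ and $\{1,\dots,R\}$ are regular up to degree $L$, and that the three sets of each stage $t$ are regular up to degree $K_{t+1}$. If $\kappa_0$ is large, then $\Pr(\mathcal R)\to1$ as $L\to\infty$. Indeed, the singular values of a $d\times r$ standard Gaussian matrix with $d\le r$ lie within $\sqrt d+x$ of $\sqrt r$, with probability at least $1-2e^{-x^2/2}$~\cite{ds}. This gives the first regularity condition, because $r_t\ge c_0\kappa K_t/2$ and $r_t\ge c\sqrt L$. For the second, $\|\Pi gV_J\|^2$ has mean at most $\En$ and variance at most $2\En^2/R$. By Markov's inequality, the condition fails with probability at most $2/R$ for each of the $O(\log L)$ sets.

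At the start of any stage we may \emph{realign} the volume. That is, in the analysis we replace $V$ by $hV$, where $h\in\mathrm O(3)$ depends only on the shells and images used so far. The unused shells and images keep their joint law, since~\eqref{eq:prior} is invariant and $\Pi$ does not see reflection in the equator. The algorithm and the event $\mathcal R$ are unchanged, while $U$ becomes $UD(h)^\top$.

The next result says that a stage performs the ideal step, up to small errors. Its proof is in Appendix~\ref{app:stage}.

\begin{proposition}[One stage]\label{prop:stage}
At stage $t$, let $U=XO$, $e=e(U)$ and $W_\ell=W_{\ell,J_3}$.
\begin{enumerate}
\item[(i)] On $\mathcal R$ we have
\[
Y_\ell O_\ell=(1+d_\ell^{-1})(U\star U)_\ell W_\ell+N_\ell ,
\]
with $\|N\|_{t+1}\le Ce^2+\beta_t$, where $\beta_t\ge0$ satisfies
\[
\E[\beta_t^21_{\mathcal R}]\le C\big(\mu^2(K_t/L)^\alpha+K_t^{\alpha-1}\big).
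\]
\item[(ii)] Fix $t$ and let $L\to\infty$. If $e\to0$ in probability, then $Y_\ell O_\ell-c_{t,\ell}W_\ell\to0$ in probability, for constants $c_{t,\ell}>0$.
\end{enumerate}
\end{proposition}

The polar step removes the positive definite factor $W_\ell$ at almost no cost.

\begin{lem}\label{lem:polar}
Let $W$ be symmetric with $\|W-I\|\le\eta$, and let $X=\polar(W+E)$. Then
\[
\|X-I\|_\F\le\tfrac2{1-\eta}\|E\|_\F,\qquad\|\sk X\|_\F\le\tfrac{1+\eta}{1-\eta}\|E\|_\F .
\]
\end{lem}
\begin{proof}
By optimality, $\langle X-I,E\rangle\ge\langle I-X,W\rangle\ge\frac{1-\eta}2\|X-I\|_\F^2$. This gives the first bound. Since $X^\top(W+E)$ is symmetric,
\[
\sk X=\sk\big[X^\top E+(X-I)^\top(W-I)\big],
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $e_t=e(X^{(t)}O)$, in the alignment in force at stage $t$.

\emph{The first stages.} Since $D^1$ maps onto $\mathrm O(3)$, we can realign so that $U_1=I$. Given a volume in $\mathcal R$ and $Q_0$, the statistic $Q_0^\top\bar\xi$ has mean $S_0$ and variance at most $C\sigma^2/(RM)\to0$. Also $S_0-O_0\to0$ in probability by Lemma~\ref{lem:kam}. Hence $e_0=0$ with probability tending to one. By Proposition~\ref{prop:stage}(ii) and Lemma~\ref{lem:polar}, $e_{t_0}\to0$ in probability for every fixed $t_0$.

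\emph{The later stages.} Let $t\ge t_0\ge t_*$, and take $h$ from Proposition~\ref{prop:contract}. By Proposition~\ref{prop:stage}(i), $Y_\ell O_\ell$ is a positive multiple of $D^\ell(h)(W_\ell+E_\ell)$, where
\[
\|E\|_{t+1}\le\tfrac{1+\eta}{1-\eta}(2^{-1/2}+2\eta)e_t+Ce_t^2+\tfrac1{1-\eta}\beta_t .
\]
Apply Lemma~\ref{lem:polar} and realign by $h$. Since $e(\cdot)$ is invariant under conjugation by $D(h)$,
\[
e_{t+1}\le0.8\,e_t+C_1e_t^2+2\beta_t .
\]
Let $e_*=1/(10C_1)$. The sum $\sum_{t\ge t_0}\E[\beta_t^21_{\mathcal R}]$ is at most $C(\mu^2+K_{t_0}^{\alpha-1})$. Take $t_0$ to be a large constant, $\mu$ small and $L$ large. Then, on an event of probability at least $0.98$, $\mathcal R$ holds, $e_{t_0}\le e_*$, and $\beta_t\le e_*/20$ for all $t\ge t_0$. On this event, induction gives $e_t\le e_*$ and
\[
e_{t+1}\le0.9\,e_t+2\beta_t .
\]
Let $\bar e$ be the sum of the $e_t$ over the stages with $K_t\ge\sqrt L$. Unroll the recursion and use $K_t\asymp2^{t/2}$. The expectation of $\bar e$ on the event is at most $C(\mu+L^{-c})$.

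\emph{The output.} Consider the degrees in $(K_{t-1},K_t]$, where $K_t\ge\sqrt L$. There $d_\ell b_{t,\ell}\asymp K_t^{-2}$, so $\sum_\ell\|U_\ell-I\|_\F^2\le CK_t^2e_t^2$ at stage $t$. The later realignments have total angle at most $C\bar e/K_t$, and so move these $U_\ell$ by at most $C\bar e$ in operator norm. In the final alignment,
\[
\hat A_\ell-A_\ell=(U_\ell-I)A_\ell+X_\ell(S_\ell-O_\ell)A_\ell+X_\ell\Xi_\ell .
\]
On $\mathcal R$ we have $\|A_\ell\|^2\le2R\lambda_\ell$ and $\|V\|^2\ge\En/2$. The first term has total energy at most $C(\bar e^{\,2}+L^{-1/2})\En$, where $L^{-1/2}$ accounts for the degrees below $\sqrt L$. By Lemma~\ref{lem:kam}, the other two have expected energy at most $C\mu^2\En$. Markov's inequality now bounds the relative error by $C(\mu+L^{-c})$ with probability at least $0.9$. After adjusting $c$ and $C$, this is at most $\delta$.
\end{proof}

\section{Lower Bound on the Number of Images}\label{sec:lower}

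Let $\mathbb P_V$ be the law of one image. We perturb the volume without changing its first two moments. The following lemma, proved in Appendix~\ref{app:kl}, bounds the information that remains.

\begin{lem}\label{lem:kl}
Let $\Phi=(\Phi_\ell)_{\ell\le L}$ be a fixed orthogonal sequence with $\Phi_0=1$ and $\|\Phi_\ell-I\|\le\tau$. If $V$ is drawn from~\eqref{eq:prior}, then
\[
\E\,\mathrm{KL}(\mathbb P_{\Phi V}\,\|\,\mathbb P_V)\le C\tau^2L^3\,\SNR^3 .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $L/2<\ell\le L$, consider skew-symmetric $d_\ell\times d_\ell$ matrices $B_\ell$ with entries $\pm1$ off the diagonal. They have $N\asymp L^3$ free signs in total. For each $\ell$, at least half of the choices satisfy $\|B_\ell\|\le C_2\sqrt{d_\ell}$, by the standard bound on the norm of a random sign matrix. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Greedy selection therefore gives a family $\mathcal F$ of at least $e^{N/8}2^{-L}\ge e^{cL^3}$ such sequences, at mutual Hamming distance at least $N/4$.

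For $\tau\le1/4$, let $\Phi^B_\ell=\exp\big(\tau B_\ell/(C_2\sqrt{d_\ell})\big)$ for these degrees, and $\Phi^B_\ell=I$ for the others. Draw $V'$ from~\eqref{eq:prior} and, independently, $B$ uniformly from $\mathcal F$. Then $V=\Phi^BV'$ also has law~\eqref{eq:prior}. We reveal $V'$ to the estimator.

With probability tending to one, $\{1,\dots,R\}$ is regular for $V'$ up to degree $L$. On matrices of norm at most $1/4$, the exponential shrinks Frobenius distances by at most a factor of two. Hence the volumes $\Phi^BV'$ are at mutual distance at least $c_2\tau\|V'\|$. Take $\tau=5\delta/c_2$.

Choose a $(\delta/L)$-net of $\mathrm O(3)$ with at most $(CL/\delta)^3$ points. If $\hat V$ has relative error at most $\delta$, then $\|h\hat V-V\|\le2\delta\|V'\|$ for some $h$ in the net. For each $h$, at most one $B$ is compatible with this inequality. So a successful estimator yields a list of at most $(CL/\delta)^3$ candidates that contains $B$.

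By Lemma~\ref{lem:kl}, the mutual information between $B$ and the images, given $V'$, is at most $CM\delta^2L^3\,\SNR^3$. Fano's inequality for lists bounds the probability of success by
\[
o(1)+\frac{CM\delta^2L^3\,\SNR^3+\log2}{cL^3-3\log(CL/\delta)} .
\]
This is below $0.1$ when $M\delta^2\,\SNR^3$ is a small enough constant and $L$ is large.
\end{proof}

\section{Conclusions and Perspective}\label{sec:conclusion}

For random volumes at high noise, the first three moments of the images yield a reconstruction that is optimal up to constants in the noise level, the accuracy and the resolution. It runs in polynomial time and estimates no orientations. The reason is that frequency marching, with suitable weights, corrects the errors it inherits.

The result has several limits. The volume is Gaussian and isotropic, with a known spectrum. The viewing directions are uniform, and there are no shifts or contrast transfer functions. The accuracy is limited to $\delta\ge L^{-c}$, because we bound the cross-talk between degrees rather than subtract it. The constants are large, and we have not tested the algorithm numerically. Finally, we need $R\ge\kappa_0L$ shells, which is more than Nyquist sampling provides at the highest degrees. It would be interesting to remove this condition, and to find the sample complexity when $\sigma^2$ is smaller than $\En$.

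\appendix
\numberwithin{equation}{subsection}

For a function on $\SO$ we write $\hat f(\ell)=\int fD^\ell$. Then $\|f\|_2^2=\sum_\ell d_\ell\|\hat f(\ell)\|_\F^2$ and $\|\hat f(\ell)\|\le\|f\|_1$.

\subsection{Proof of Lemma~\ref{lem:slice}}\label{app:slice}

By the addition theorem, $\Pi_\ell\Pi_\ell^\top$ is circular convolution with
\[
d_\ell P_\ell(\cos\psi)=d_\ell\sum_{j=0}^\ell w_jw_{\ell-j}e^{\mathrm i(\ell-2j)\psi},
\]
where $w_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$. So $\Pi_\ell$ has rank $\ell+1$, and its nonzero squared singular values are $d_\ell w_jw_{\ell-j}$. They are at least $c$, their sum is $d_\ell$, and the sum of their $3/2$ powers is at most $Cd_\ell$.

The harmonics that are odd under reflection in the equator span a space of dimension $\ell$ and vanish on the equator. They therefore form the kernel of $\Pi_\ell$. The reflection is $-g_\pi$, and $-I$ acts by $(-1)^\ell$, which gives the formula for $\Pi_\ell^+\Pi_\ell$.

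Finally, the eigenvalue of $\sum_\ell\lambda_\ell\Pi_\ell\Pi_\ell^\top$ at in-plane frequency $m\ge0$ is at most
\[
C\sum_{\ell=m}^Ld_\ell^{1/2-\alpha}(\ell-m+1)^{-1/2}\le CL^{1-\alpha}.
\]
Here we use $d_\ell\le3L$ if $\alpha\le1/2$, and $d_\ell\ge\ell-m+1$ otherwise.

\subsection{Proof of Lemma~\ref{lem:kam}}\label{app:kam}

By Bessel's inequality, the bound $\sin^2\psi\le|\sin\psi|$ and the orthogonality of the Legendre polynomials,
\[
\Big\|\sum_\ell\theta_\ell\Omega_\ell\Big\|_\F^2\le\frac\pi2\sum_\ell d_\ell\theta_\ell^2
\]
for all scalars $\theta_\ell$. Let the matrices $\Theta_\ell$ be supported on the shells in $J_0\cup J$. Up to an additive constant, one image contributes to $\sum_\ell\langle\Theta_\ell,\hat G_\ell\rangle$ a quadratic form $\langle\xi,\Omega\xi\rangle$ with $\|\Omega\|_\F^2\le\frac\pi2\sum_\ell d_\ell\|\Theta_\ell\|_\F^2$. Its variance is at most $C\|\Omega\|_\F^2(\sigma^4+\int\|\Pi gV_{J_0\cup J}\|^4dg)$. By regularity and $\En\le\sigma^2$,
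\begin{equation}\label{eq:gramvar}
\operatorname{Var}\sum_\ell\langle\Theta_\ell,\hat G_\ell\rangle\le\frac{C\sigma^4}m\sum_\ell d_\ell\|\Theta_\ell\|_\F^2 .
\end{equation}
Since $\|Q_\ell\|^2\le2/(|J_0|\lambda_\ell)$, this and~\eqref{eq:mu} give~\eqref{eq:white}. The same bound on $Q_\ell$ gives $\|S_\ell\|\le2$.

Now restrict all Gram matrices to $J_0$. Let $\tilde G_\ell$ have the $d_\ell$ clipped eigenpairs that define $Q_\ell$, so that $Q_\ell^\top\tilde G_\ell Q_\ell=I$. Consider the positive semidefinite matrices of rank $d_\ell$ whose nonzero eigenvalues are at least $|J_0|\lambda_\ell/2$. By the Hoffman--Wielandt inequality, $\tilde G_\ell$ is closest to $\hat G_\ell$ among them. The matrix $G_\ell$ is one of them. Hence
\begin{align*}
\|S_\ell-O_\ell\|_\F&\le\|S_\ell S_\ell^\top-I\|_\F=\|Q_\ell^\top(G_\ell-\tilde G_\ell)Q_\ell\|_\F\\
&\le4\|\hat G_\ell-G_\ell\|_\F/(|J_0|\lambda_\ell).
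\end{align*}
By~\eqref{eq:gramvar}, the right side has mean square at most $C\sigma^4d_\ell/(M\lambda_\ell^2)$. We conclude by~\eqref{eq:mu}.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We have $b_{t,0}\sim\pi^{-1/2}n^{-3/2}$ and
\begin{equation}\label{eq:gauss}
\frac{b_{t,\ell}}{b_{t,0}}=\prod_{i=1}^\ell\frac{n+1-i}{n+1+i}\le e^{-\ell^2/(n+1)} .
\end{equation}
As $n\to\infty$, the ratio of the two sides of this inequality tends to one, uniformly for $\ell\le a\sqrt n$. This gives $b_{t,\ell}\asymp K^{-3}$.

The bound on $\|f_U\|_\infty$ is Cauchy--Schwarz. The bounds on $\|f_U\|_2$ and $\|U\star U'\|_{t+1}$ follow from Parseval's identity, since $\hat f_U(\ell)=b_{t,\ell}U_\ell$. Also $\|(U\star U')_\ell\|\le CK^3\|f_U\|_2\|f_{U'}\|_2$.

For the last bound, a rotation $x$ of angle $\omega$ satisfies
\[
\Big|\sum_{\ell\le j}(-1)^\ell\Tr D^\ell(x)\Big|=\Big|\frac{\sin((j+1)\omega)}{\sin\omega}\Big|\le j+1 .
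\]
Since $b_{t,\ell}$ decreases in $\ell$, the sequence $d_\ell b_{t,\ell}1_{\ell\le K}$ has total variation at most $CK^{-2}$. Summation by parts gives $\|f_{I^\circ}\|_\infty\le C/K$.

\subsection{Proof of Proposition~\ref{prop:contract}}\label{app:contract}

Write $K=K_t$. Extend $f_U$ and $\|U\|_t$ to sequences indexed by all $\ell\le n$, padding shorter sequences with zeros. Let $\mathbf 1$ be the full sequence of identity matrices, so that $I$ is its truncation to $\ell\le K$.

\emph{Quaternion forms.} Let $q_x\in\mathbb R^4$ be a unit quaternion representing the rotation $x$. By~\eqref{eq:kernel},
\[
\langle D(x),D(y)\rangle_t=\langle q_x,q_y\rangle^{2n}.
\]
The sequences $D(x)$ span all sequences. So $D(x)\mapsto q_x^{\otimes2n}$ extends to an isometry onto the symmetric tensors of order $2n$. Under this isometry, $f_U(x)=\langle U,D(x)\rangle_t$ is a form of degree $2n$ in $q_x$, and $\|U\|_t$ is its Bombieri norm~\cite{bbem}. In this norm the monomials $q^k$ are orthogonal, with squared norm $k!/|k|!$. A product of forms corresponds to a symmetrized tensor product, so
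\begin{equation}\label{eq:bombieri}
\|U\star U'\|_{t+1}\le\|U\|_t\|U'\|_t .
\end{equation}

The form of $\mathbf 1$ is $q_0^{2n}$. Multiplying by it sends distinct monomials to distinct monomials. If a monomial has degree $j$ in $(q_1,q_2,q_3)$, its squared norm is multiplied by
\[
\prod_{i=0}^{j-1}\frac{2n-i}{4n-i}\le2^{-j}.
\]
A skew-symmetric sequence $E$ satisfies $f_E(x^{-1})=-f_E(x)$, so only odd $j$ occur in it. The monomials with $j=1$ span the sequences $\dot D(y)=\frac{d}{ds}D(e^{sy})|_{s=0}$, for $y\in\mathfrak{so}(3)$. Hence, if $E$ is skew-symmetric and orthogonal to every $\dot D(y)$, then
\begin{equation}\label{eq:three}
\|2\,\mathbf 1\star E\|_{t+1}\le2^{-1/2}\|E\|_t .
\end{equation}

\emph{Truncation.} By the Clebsch--Gordan rule, $d_\ell b_{t+1,\ell}$ is the sum of $d_ib_{t,i}\,d_jb_{t,j}$ over $i,j\le n$ with $|i-\ell|\le j\le i+\ell$. Moreover $(I\star I)_\ell=\gamma_\ell I$, where $\gamma_\ell$ is the fraction of this sum that comes from $i,j\le K$. For fixed $i$, the sum of $d_j$ over the allowed range is at most $d_id_\ell$. So~\eqref{eq:gauss} gives
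\[
1-\gamma_\ell\le\frac{2b_{t,0}^2}{b_{t+1,\ell}}\sum_{i>K}d_i^2\,e^{-(i^2+(i-\ell)^2)/(n+1)} .
\]
For large $t$ we have $\ell\le K_{t+1}\le3K/2$, and hence $i^2+(i-\ell)^2\ge\ell^2/2+i^2/8$. Also $b_{t+1,\ell}\ge\frac12b_{t+1,0}e^{-\ell^2/(2n+2)}$. Thus $1-\gamma_\ell$ is at most an absolute constant, independent of $a$, times
\[
n^{-3/2}\sum_{i>K}i^2e^{-i^2/(8n+8)}\longrightarrow\int_a^\infty s^2e^{-s^2/8}ds .
\]
The same bound holds for $\|\mathbf 1-I\|_t^2=\sum_{i>K}d_i^2b_{t,i}$. Choose $a$, and then $t_*$, so that $1-\gamma_\ell\le\eta$ and $\|\mathbf 1-I\|_t\le\eta$.

\emph{Expansion.} Since $U$ is orthogonal, $U-I=\sk U+B$ with $B=-\frac12(U-I)^\top(U-I)$. Bounding each term of $f_B$ by the nuclear norm gives
\[
\|f_B\|_\infty\le\tfrac12\|U-I\|_t^2\le5e^2 .
\]
Write $\sk U=I\dot D(y)+E$, where $E$ is orthogonal to all the truncated sequences $I\dot D(y')$. Then $\|E\|_t\le e$. Since $E$ vanishes above degree $K$, it is also orthogonal to every $\dot D(y')$. From $\|\dot D^\ell(y)\|_\F^2=|y|^2\ell(\ell+1)d_\ell/3$ we get $|y|\le Ce/K$.

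For every rotation $h$ we have $ID(h)\star ID(h)=\gamma D(h)$. Differentiating gives $2I\star I\dot D(y)=\gamma\dot D(y)$. Therefore, on the degrees $\ell\le K_{t+1}$,
\begin{align*}
U\star U={}&\gamma\big(\mathbf 1+\dot D(y)\big)+2I\star E\\
&+2I\star B+(U-I)\star(U-I).
\end{align*}
The first term is within $Ce^2$ of $\gamma D(e^y)$, because $\|\dot D^\ell(y)\|=\ell|y|\le Ce$. By~\eqref{eq:bombieri} and~\eqref{eq:three}, the second has norm at most $(2^{-1/2}+2\eta)e$. By Lemma~\ref{lem:basic}, the last two have norm at most $Ce^2$. Take $h=e^y$.

\subsection{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

Write $K,r,m$ for $K_t,r_t,m_t$, and $b_\ell,b'_\ell$ for $b_{t,\ell},b_{t+1,\ell}$. Condition on the shells in $J_0$, assumed regular, and on everything used before stage $t$. This fixes $X$ and $S$. Put $\tilde U=XS$, so that $\|\tilde U_\ell\|\le2$. The three pairs $(V_{J_i},F_{\cdot,J_i})$ are now independent.

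Every second moment below includes the indicator that the sets $J_i$ involved are regular. We drop this indicator when we evaluate a Gaussian moment, which can only increase the bound. For $\ell\le K_{t+1}$, Lemma~\ref{lem:kam} gives
\begin{equation}\label{eq:nu}
\nu_\ell\le C\mu^2(K/L)^\alpha\lambda_\ell\le C\lambda_\ell .
\end{equation}
It also gives $\E[\Xi_\ell^\top\Xi_\ell\mid V]\preceq d_\ell\nu_\ell I$. So, for each regular set,
\begin{equation}\label{eq:Fbounds}
\E[F_\ell^\top F_\ell\mid V]\preceq Cr\lambda_\ell I,\quad\E[\|F_\ell\|_\F^2\mid V]\le Crd_\ell\lambda_\ell .
\end{equation}

\emph{Step 1: the correlation functions.} For $i=1,2$, the function of $h\in\SO$ attached to $Z^{(i)}X^\top$ is
\[
\hat k_i(h)=\frac1r\sum_{s\in J_i}\langle z_s(h),\xi_s\rangle,
\]
where, with $F_{\ell,s}$ the column of $F_{\ell,J_i}$ for shell $s$,
\[
z_s(h)=2\sum_{\ell\le K}\frac{d_\ell b_\ell}{\lambda_\ell}(\Pi_\ell^+)^\top D^\ell(h)X_\ell F_{\ell,s}.
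\]
In this notation, one image contributes $(b'_\ell)^{-1}\int\hat k_1\hat k_2D^\ell(h)^\top dh\;Z^{(3)}_\ell$ to $Y_\ell$.

Let $k_i(h,g)$ be the value of $\hat k_i(h)$ for the clean image $\Pi gV$. By~\eqref{eq:meanlift}, its mean is
\[
\bar k(h,g)=f_{\tilde U}(h^{-1}g)+f_{\tilde U^\circ}(h^{-1}g_\pi g).
\]
By Lemma~\ref{lem:basic}, $\|\bar k\|_\infty\le4$ and $\|\bar k\|_2^2\le CK^{-3}$.

Split $z_s=z_s^A+z_s^\Xi$ according to~\eqref{eq:factor}. By~\eqref{eq:white} and~\eqref{eq:nu}, both parts have mean square norm at most
\[
C\sum_{\ell\le K}d_\ell^3b_\ell^2/\lambda_\ell\le CK^{\alpha-2}.
\]
The pairs $(z^A_s,\Pi gv_s)$ are jointly Gaussian, and independent over $s$. For centered jointly Gaussian vectors, $\operatorname{Var}\langle z,y\rangle\le2\,\E\|z\|^2\,\|\operatorname{Cov}y\|$. By Lemma~\ref{lem:slice}, this is at most $CK^{\alpha-2}L^{1-\alpha}$ here. For the other part, \eqref{eq:white} bounds the mean square of $\sum_s\langle z^\Xi_s,\Pi gv_s\rangle$ by
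\[
C\sum_s\sum_{\ell\le K}\frac{d_\ell^2b_\ell^2}{\lambda_\ell}\,\E\|\Pi_\ell^+\Pi gv_s\|^2\le CrK^{\alpha-2}L^{1-\alpha}.
\]
Hence, for all $h$ and $g$,
\begin{equation}\label{eq:v}
\E(k_i-\bar k)^2\le\frac{CK^{\alpha-2}L^{1-\alpha}}r\le\frac C{K^2}\Big(\frac KL\Big)^{\alpha/2}.
\end{equation}
The image noise adds variance at most $Cu$ to $\hat k_i(h)$, where $u=\sigma^2K^{\alpha-2}/r$. Since $\sigma^2\ge\En$, we have $u\ge c$. So $\E[\hat k_i(h)^2\mid g]\le Cu$.

\emph{Step 2: the sampling error.} Let $\bar Y$ be the mean of $Y$ over the fourth batch. By~\eqref{eq:Fbounds},
\[
\big\|\E[Z^{(3)}_\ell Z^{(3)\top}_\ell\mid g]\big\|\le\frac{C(\sigma^2+\En)\,rd_\ell\lambda_\ell}{r^2\lambda_\ell^2}\le CK^3u .
\]
Given $g$, the three lifts are independent. By Lemma~\ref{lem:basic}, the contribution of one image has mean square norm at most $CK^3u\cdot K^3\,\E\|\hat k_1\hat k_2\|_2^2\le CK^6u^3$. Using~\eqref{eq:mu},
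\begin{equation}\label{eq:sampling}
\E\|Y-\bar Y\|_{t+1}^2\le\frac{C\sigma^6K^{3\alpha}}{r^3m}\le C\mu^2\Big(\frac KL\Big)^\alpha .
\end{equation}

\emph{Step 3: back-projection.} From now on $A_\ell$, $F_\ell$ and $\Xi_\ell$ refer to $J_3$. For a function $p(h,g)$, define
\begin{align*}
\mathcal K_{\ell j}[p]&=\frac2{b'_\ell}\iint p(h,g)\,D^\ell(h)^\top\Pi_\ell^+\Pi_jD^j(g)\,dh\,dg,\\
\mathcal B[p]_\ell&=\frac1{r\lambda_\ell}\sum_{j\le L}\mathcal K_{\ell j}[p]\,A_jF_\ell^\top .
\end{align*}
The image noise on the three sets is independent and centered, so $\bar Y=\mathcal B[k_1k_2]$.

By Schur orthogonality, the entries of all the matrices $D^\ell(h)^\top\Pi_\ell^+\Pi_jD^j(g)$ are mutually orthogonal functions of $(h,g)$. Each has squared norm $\|\Pi_\ell^+\Pi_j\|_\F^2/(d_\ell d_j)\le C/d_\ell$. Bessel's inequality gives
\[
\sum_{\ell\le K_{t+1}}\sum_{j\le L}d_\ell b'_\ell\|\mathcal K_{\ell j}[p]\|_\F^2\le CK^3\|p\|_2^2 .
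\]
Suppose that $p$ is independent of $(V_{J_3},F_{\cdot,J_3})$. Use~\eqref{eq:Fbounds}, and then average over the Gaussian matrices $A_j$. This gives $\E\|\mathcal B[p]_\ell\|_\F^2\le C\sum_j(\lambda_j/\lambda_\ell)\,\E\|\mathcal K_{\ell j}[p]\|_\F^2$. Since $\lambda_j/\lambda_\ell\le CK^\alpha$,
\begin{equation}\label{eq:back}
\E\|\mathcal B[p]\|_{t+1}^2\le CK^{3+\alpha}\,\E\|p\|_2^2 .
\end{equation}

\emph{Step 4: cross-talk and the mixed term.} Write $k_1k_2=p_1+p_2+p_3$, where
\begin{align*}
p_1&=f_{\tilde U}(h^{-1}g)^2+f_{\tilde U^\circ}(h^{-1}g_\pi g)^2,\\
p_2&=2f_{\tilde U}(h^{-1}g)\,f_{\tilde U^\circ}(h^{-1}g_\pi g),\\
p_3&=k_1k_2-\bar k^2 .
\end{align*}
By~\eqref{eq:v}, the bound on $\|\bar k\|_2$ and the independence of $k_1$ and $k_2$,
\begin{equation}\label{eq:p3}
\E\|p_3\|_2^2\le CK^{-4}(K/L)^{\alpha/2}.
\end{equation}
For $p_2$, put $x=h^{-1}g$, so that $h^{-1}g_\pi g=x\,g^{-1}g_\pi g$. The average of $D^\ell(g^{-1}g_\pi g)$ over $g$ is $(-1)^\ell I/d_\ell$. By Parseval's identity,
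\begin{align*}
\|p_2\|_2^2&=4\sum_{\ell\le2K}(-1)^\ell\big\langle\widehat{f_{\tilde U}^2}(\ell),\widehat{f_{\tilde U^\circ}^2}(\ell)\big\rangle\\
&\le4\|f_{\tilde U}\|_2^2\,\|f_{\tilde U^\circ}\|_2^2\sum_{\ell\le2K}d_\ell\le CK^{-4}.
\end{align*}
By~\eqref{eq:back}, $\E\|\mathcal B[p_2+p_3]\|_{t+1}^2\le CK^{\alpha-1}$.

\emph{Step 5: the main term.} Substitute $g=hx$ in the first part of $p_1$, and $g=g_\pi hx$ in the second. Integrate over $h$, using Schur's lemma and Lemma~\ref{lem:slice}. We find that $\mathcal K_{\ell j}[p_1]=0$ for $j\ne\ell$, and that $\mathcal K_{\ell\ell}[p_1]$ equals
\[
H_\ell=(1+d_\ell^{-1})\big[\tilde U\star\tilde U+(\tilde U^\circ\star\tilde U^\circ)^\circ\big]_\ell .
\]
Lemma~\ref{lem:basic} gives $\|H_\ell\|\le C$, and
\[
\mathcal B[p_1]_\ell O_\ell=H_\ell W_\ell S_\ell^\top O_\ell+\frac{H_\ell A_\ell\Xi_\ell^\top O_\ell}{r\lambda_\ell}.
\]
The last term has mean square Frobenius norm at most $Cd_\ell\nu_\ell/\lambda_\ell$. By~\eqref{eq:nu}, it contributes at most $C\mu^2(K/L)^\alpha$ to the mean square of $\|\cdot\|_{t+1}$.

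In the first term, replace $S_\ell^\top O_\ell$ by $I$ and $\tilde U$ by $U$. This costs at most $C(\|S-O\|_t+\|S-O\|_{t+1})$. By Lemma~\ref{lem:kam}, the unconditional mean square of this cost is at most $C\mu^2(K/L)^{2\alpha}$.

It remains to discard the mirror image. We have
\[
U^\circ\star U^\circ=I^\circ\star(2U-I)^\circ+(U-I)^\circ\star(U-I)^\circ .
\]
By Lemma~\ref{lem:basic}, this has norm at most $C/K+Ce^2$. Together with~\eqref{eq:sampling} and Step~4, this proves~(i).

\emph{Step 6: a fixed stage.} Let $\bar k_0$ be $\bar k$ for $\tilde U=I$. It equals $\sum_{j\le K}d_jb_j\phi_j$, where
\[
\phi_j(h,g)=2\Tr\big(D^j(h)^\top\Pi_j^+\Pi_jD^j(g)\big).
\]
This function is invariant under $(h,g)\mapsto(hy,gy)$. By Schur's lemma, $\mathcal K_{\ell j}[\bar k_0^2]$ vanishes for $j\ne\ell$, and equals $c_{t,\ell}I$ for $j=\ell$, where $d_\ell b'_\ell c_{t,\ell}=\iint\bar k_0^2\phi_\ell$.

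Each integral $\iint\phi_i\phi_j\phi_\ell$ is eight times the squared Frobenius norm of
\[
\big(\Pi_i^+\Pi_i\otimes\Pi_j^+\Pi_j\otimes\Pi_\ell^+\Pi_\ell\big)\int D^i\otimes D^j\otimes D^\ell ,
\]
so it is nonnegative. It is positive when $i+j=\ell$. Indeed, the harmonics $(x_1+\mathrm ix_2)^i$, $(x_1+\mathrm ix_2)^j$ and $(x_1-\mathrm ix_2)^\ell$ are even under reflection in the equator, and their product has nonzero integral over the sphere. Since $K_{t+1}\le2K$, every $c_{t,\ell}$ is positive.

Now fix $t$, let $L\to\infty$, and suppose that $e\to0$ in probability. By Lemma~\ref{lem:kam}, $\tilde U\to I$ and $S^\top O\to I$ in probability. By~\eqref{eq:p3}, $\|k_1k_2-\bar k_0^2\|_2\to0$ in probability. Applying~\eqref{eq:back} conditionally on $k_1$ and $k_2$ shows that $\bar Y-\mathcal B[\bar k_0^2]\to0$ in probability. Finally, \eqref{eq:nu} gives $\mathcal B[\bar k_0^2]_\ell O_\ell-c_{t,\ell}W_\ell\to0$, and~\eqref{eq:sampling} gives $Y-\bar Y\to0$, both in probability. All these bounds are uniform over $\sigma$ and $M$ with $\sigma^2\ge\En$ and $\mu\le1$. This proves~(ii).

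\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

Both volumes have the same component of degree zero. It shifts every image by a fixed amount, so we may remove it, and the clean images then have mean zero. For a volume $V'$, let
\[
\Gamma_{V'}(g,g')=\langle\Pi gV',\Pi g'V'\rangle .
\]

We start from the moment expansion of~\cite{bnr,bbk}. Let $\varphi$ be the density of the noise, and let $\varphi_V$ be the density of $\mathbb P_V$. Since $\int\|\Pi gV\|^2dg=\|V\|^2$, Jensen's inequality gives $\varphi_V\ge\varphi\,e^{-\|V\|^2/2\sigma^2}$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence,
\begin{align*}
\mathrm{KL}&\le e^{\|V\|^2/2\sigma^2}\int\frac{(\varphi_{\Phi V}-\varphi_V)^2}{\varphi}\\
&=e^{\|V\|^2/2\sigma^2}\sum_{j\ge1}\frac{\|\Delta_j\|^2}{j!\,\sigma^{2j}},
\end{align*}
where $\Delta_j=\int[(\Pi g\Phi V)^{\otimes j}-(\Pi gV)^{\otimes j}]\,dg$.

The two volumes have the same Gram matrices, so $\Delta_1=\Delta_2=0$. Put $\Gamma=|\Gamma_V|+|\Gamma_{\Phi V}|$ and $\Gamma'=|\Gamma_{\Phi V-V}|$. Telescoping the tensor powers gives $\|\Delta_j\|^2\le j^2\iint\Gamma'\,\Gamma^{j-1}$. Summing over $j\ge3$,
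\begin{equation}\label{eq:klint}
\mathrm{KL}\le\frac2{\sigma^6}\iint\Gamma'\,\Gamma^2\,e^{(\Gamma+\|V\|^2)/\sigma^2}dg\,dg' .
\end{equation}

Fix $g$ and $g'$. The quantity $\Gamma+\|V\|^2$ is at most a sum of $R$ independent nonnegative Gaussian quadratic forms, one per shell, each of mean at most $3\En/R$. Since $\sigma^2\ge\En$ and $R$ is large, the exponential in~\eqref{eq:klint} has bounded fourth moment.

Next, let $V'$ have independent centered Gaussian shells, with block diagonal covariance $\Sigma_\ell\preceq\theta\lambda_\ell I$. This covers $V$ and $\Phi V$ with $\theta=1$, and $\Phi V-V$ with $\theta=\tau^2$. By Lemma~\ref{lem:slice}, the standard deviation of $\Gamma_{V'}(g,g')$ is at most
\[
C\theta\sqrt{RL}\,L^{1-\alpha}\le C\theta\En/L .
\]
For fixed $g'$, the function $f(g)=\E\,\Gamma_{V'}(g,g')$ has Fourier coefficients $\hat f(\ell)=(R/d_\ell)\,\Pi_\ell^\top\Pi_\ell D^\ell(g')\Sigma_\ell$. The Hausdorff--Young inequality on a compact group~\cite{kunze} states that
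\[
\|f\|_3^{3/2}\le\sum_\ell d_\ell\Tr\big[|\hat f(\ell)|^{3/2}\big].
\]
By Lemma~\ref{lem:slice} and $\alpha<1$, it gives
\[
\|f\|_3\le C\theta R\Big(\sum_{\ell\le L}d_\ell^{(1-3\alpha)/2}\Big)^{2/3}\le C\theta\En/L .
\]

By hypercontractivity, the fourth-moment norm of a Gaussian quadratic form is at most its absolute mean plus three standard deviations. So the function $(g,g')\mapsto(\E\,\Gamma_{V'}^4)^{1/4}$ has $L^3$ norm at most $C\theta\En/L$. Apply H\"older's inequality to~\eqref{eq:klint}, first over $V$ with four factors, and then over $(g,g')$ with three. We obtain
\[
\E\,\mathrm{KL}\le C\tau^2\Big(\frac{\En}{L\sigma^2}\Big)^3\le C\tau^2L^3\,\SNR^3 .
\]

\end{document}
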